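\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\mathcal{E}}

\title{The Optimal Self-Control Threshold for Sparsely Coded\\
Ternary Networks with Unequal Pattern Activities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A network of ternary neurons $\{-1,0,+1\}$ is studied whose threshold is a
function $\theta(q)$ of its own activity $q$, and which has to memorize
sparse random patterns of several different activities. For every
non-decreasing $\theta$ with $\theta(q)/q$ non-increasing, we find the
largest information per synapse at which some choice of couplings
reproduces the patterns in one step with vanishing relative error. If the
patterns of activity $a_k$ and entropy $S(a_k)$ per neuron carry a share
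$\rho_k>0$ of the information, this capacity is
$\min_k g_k/(2\sum_k\rho_kg_k)$ nats, where $g_k=\theta(a_k)^2/S(a_k)$.
It equals $1/2$ exactly when the squared threshold is asymptotically
proportional to the entropy at the stored activities. It is zero for a
fixed threshold and two widely separated activities, and for a linear
threshold and three. Below the capacity a weighted Hebb rule gives recall
for all times. The results are proved in the limit of sparse coding, for
finitely many activities with comparable logarithms, and for any random
connectivity, up to full connectivity, that gives a neuron on average at
least $|\ln a|^4$ active inputs at the lowest activity $a$.
\end{abstract}

\section*{1. Introduction}

An associative memory that works on its own should not have to be told
anything about the pattern it is about to recall. For sparsely coded
networks this is a real difficulty. They can hold $1/2$ nat, or $0.72$ bit,
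per synapse, both with optimal couplings (Gardner, 1988) and with Hebbian
ones (Tsodyks and Feigel'man, 1988; Nadal and Toulouse, 1990), but only if
the threshold is matched to the activity of the patterns. One remedy is to
constrain the number of active neurons (Amari, 1989). Another is an
inhibition that grows linearly with this number (Golomb et al., 1990).

A third remedy is self-control, introduced for binary neurons by Dominguez
and Boll\'e (1998) and for ternary neurons by Boll\'e, Dominguez and Amari
(2000). The threshold then follows the cross-talk noise according to
$\theta_t=[-2(\ln a)\alpha q_t]^{1/2}$, with $q_t$ the neural activity,
$\alpha$ the loading and $a$ the pattern activity. Besides extremely
diluted networks, the mechanism has been studied in layered networks
(Boll\'e and Massolo, 2000), and in fully connected ones by approximate or
numerical methods (Boll\'e and Dominguez, 2000; Boll\'e and Heylen, 2007).
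In these works all patterns have the same activity, and its value is built
into the threshold.

This suggests the following question. Suppose that the patterns have
different activities, and that the network knows only its own activity.
Which dependence of the threshold on that activity is best, and can a wrong
dependence be made up for by better couplings? Unequal coding levels have
been treated by signal-to-noise analysis for particular Hebbian rules
(Chechik et al., 2001), and fluctuations of the pattern size have been
treated as a finite-size effect (Dubreuil et al., 2014). Gro\ss kinsky
(1999) mentions groups of patterns with different activities as a possible
extension of his comparison of thresholds. The rigorous capacity results
known to us concern a single activity (e.g., Shcherbina and Tirozzi, 2003;
Gripon et al., 2016; L\"owe and Vermet, 2026). To our knowledge the
question has not been posed before.

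Here we answer it for ternary neurons in the limit of sparse coding. We
allow finitely many activities with comparable logarithms, each carrying a
positive share of the information, and we need a mild lower bound on the
connectivity. For every threshold that is non-decreasing and grows at most
proportionally with the activity, we obtain the information capacity,
optimized over all couplings. Storage is understood in Gardner's sense,
with a vanishing fraction of errors allowed. For one activity the capacity
has the familiar value $1/2$, whatever the threshold. For several
activities this value survives only if
\[
 \theta_t^{\,2}\ \propto\ \mbox{entropy of the network state at time $t$}
\]
holds asymptotically at the stored activities. To leading order this is the
self-control threshold above with $a$ replaced by $q_t$. Without
self-control the capacity can drop to zero, and no learning rule can repair
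the loss.

Section 2 describes the model. Section 3 introduces the information load
and states the results. In Section 4 we prove recall below the critical
load, working with the microscopic dynamics and not with mean-field
equations. In Section 5 we show that no couplings can exceed this load.
Section 6 compares the usual thresholds, and Section 7 lists what remains
open.

\section*{2. The model}

A state of the network is a vector $\sigma\in\{0,\pm1\}^N$. Its activity
and its local fields are
\begin{equation}
 q(\sigma)=\frac1N\sum_i\sigma_i^2,\qquad
 h_i(\sigma)=\sum_jJ_{ij}\sigma_j .
\end{equation}
The dynamics is parallel, $\sigma_{t+1}=T\sigma_t$, with
\begin{equation}
 (T\sigma)_i=
 \begin{cases}
  \sign h_i(\sigma)&\text{if }|h_i(\sigma)|>\theta(q(\sigma)),\\
  0&\text{otherwise.}
 \end{cases}
\end{equation}
We call $\theta:[0,1]\to[0,\infty)$ a \emph{threshold law} if on $(0,1/2]$
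it is positive and non-decreasing, and $\theta(q)/q$ is non-increasing.
Constant, linear and square-root thresholds are examples. The law may
depend on $N$. By definition,
\begin{equation}
 \theta(q')/\theta(q)\ \text{ lies between $1$ and $q'/q$}
 \qquad(0<q,q'\le1/2). \label{slow}
\end{equation}

The architecture is given by independent variables $C_{ij}\in\{0,1\}$,
$i\ne j$, with $\Pr(C_{ij}=1)=C/N$, and by $C_{ii}=0$. Any real matrix $J$
with $J_{ij}=0$ whenever $C_{ij}=0$ is an allowed choice of couplings. We
do not assume extreme dilution. The case $C=N$ is the fully connected
network.

The patterns fall into a fixed number $K$ of classes. Class $k$ contains
$p_k$ patterns of activity $a_k$, where $a_1\ge\dots\ge a_K$. We write
$a_\mu$ for the activity of the class of pattern $\mu$. The variables
$\xi_i^\mu$ are independent of each other and of the architecture, with
\begin{equation}
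 \Pr(\xi_i^\mu=1)=\Pr(\xi_i^\mu=-1)=a_\mu/2,\qquad
 \Pr(\xi_i^\mu=0)=1-a_\mu . \label{pat}
\end{equation}
Put $L_k=\ln(1/a_k)$, $\ell=L_K$ and $M=Ca_K$. By the limit of sparse
coding we mean $N\to\infty$ with
\begin{equation}
 a_1\to0,\qquad \ell\le BL_1,\qquad M\ge\ell^4, \label{sparse}
\end{equation}
where $B$ is an arbitrary constant. The activities may thus differ by
constant factors, or be different powers of one small number.

Let $d(\sigma,\xi)$ be the number of sites at which $\sigma$ and $\xi$
differ. For a sparse pattern this number has to be compared with the number
of active sites. We therefore measure the errors of storage by
\begin{equation}
 \err=\sum_{k=1}^K\frac1{p_k}\sum_{\mu\in\text{class }k}
 \frac{d(T\xi^\mu,\xi^\mu)}{a_kN}, \label{err}
\end{equation}
and we say that the patterns are \emph{stored} if $\err\to0$ in
probability.

Some conventions will be useful. Brackets $\langle\cdots\rangle$ denote
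expectations. ``With high probability'' means with probability tending to
one. The letter $c$ denotes positive constants that do not depend on $N$,
and $x\asymp y$ means that $x/y$ stays between two such constants.
Inequalities are claimed for large $N$. A probability is \emph{negligible}
if it is at most $\exp(-cM/\ell^2)$. By (\ref{sparse}) we have
$\ln C=\ln M+\ell=o(M/\ell^2)$. So a negligible probability is smaller than
any power of $a_K$, and it stays negligible when multiplied by a fixed
power of $C$.

\section*{3. Mutual information and critical load}

The entropy of a ternary neuron of activity $q$ with unbiased sign is
\begin{equation}
 S(q)=-q\ln\frac q2-(1-q)\ln(1-q).
\end{equation}
It satisfies $S(q)\ge q\ln(1/q)$, and the ratio of the two sides tends to
one as $q\to0$. Since $S$ is concave, vanishes at $0$ and increases on
$(0,1/2]$, the function $\sqrt S$ is a threshold law. We write
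$S_k=S(a_k)$.

Following Boll\'e et al.\ (2000), we judge recall by the mutual information
$I(\sigma;\xi)$. Here it is the mutual information between $\sigma_i$ and
$\xi_i$ at a uniformly chosen site $i$. The information content per synapse
is the sum of these quantities over the patterns, divided by $C$. Under
perfect recall class $k$ contributes about $p_kS_k/C$. We assume throughout
that (\ref{sparse}) holds and that
\begin{equation}
 \frac{p_kS_k}{C}\to\rho_kI_\alpha,\qquad \rho_k>0,\quad\sum_k\rho_k=1,
 \label{load}
\end{equation}
with fixed shares $\rho_k$ and a fixed \emph{information load}
$I_\alpha>0$. In particular $p_k\asymp C/(a_k\ell)$, and there are at most
$C^2$ patterns. By Chernoff's bound, outside an event of negligible
probability,
\begin{equation}
 |q(\xi^\mu)/a_\mu-1|\le1/\ell\quad\text{for all }\mu. \label{act}
\end{equation}

A signal-to-noise argument, which we give only as motivation, shows what to
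expect. Let each pattern be imprinted just strongly enough to clear its own
threshold:
\begin{equation}
 J_{ij}=C_{ij}\sum_\mu\omega_\mu\xi_i^\mu\xi_j^\mu,\qquad
 \omega_\mu=\frac{\theta(a_\mu)}{\kappa Ca_\mu},\qquad0<\kappa<1.
 \label{hebb}
\end{equation}
Hebb rules with pattern-dependent weights are classical (M\'ezard et al.,
1986). With the weights (\ref{hebb}), a pattern of class $k$ produces a
signal $\theta(a_k)/\kappa$ and a noise of variance
$a_k\sum_lp_l\theta(a_l)^2/(\kappa^2C)$. Falsely active neurons are rare
compared with truly active ones if $\theta(a_k)^2$ exceeds $2L_k$ times
this variance. For $\kappa$ close to one, this holds in all classes when
$I_\alpha$ is smaller than
\begin{equation}
 \Gamma(\theta)=\frac{\min_kg_k}{2\sum_k\rho_kg_k},\qquad
 g_k=\frac{\theta(a_k)^2}{S(a_k)} . \label{gamma}
\end{equation}
Our first result is that below this load the patterns are held for all
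times.

\begin{theorem}\label{recall}
Let $\theta$ be a threshold law with $\Gamma(\theta)\to I_c>I_\alpha$.
Fix $\kappa$ with $I_\alpha/I_c<\kappa^2<1$ and take the couplings
(\ref{hebb}). Then the patterns are stored. For each given pattern $\mu$,
with high probability, $T$ maps the whole ball
\begin{equation}
 \{\sigma:\ d(\sigma,\xi^\mu)\le a_\mu N/\ell^3\} \label{ball}
\end{equation}
into itself. The information content
$C^{-1}\sum_\mu I(T^t\xi^\mu;\xi^\mu)$ tends to $I_\alpha$ in probability,
uniformly in $t\ge0$.
\end{theorem}

The second result is that no other couplings do better.

\begin{theorem}\label{converse}
Fix $I'<I_\alpha$. There is an $\varepsilon>0$ such that, with high
probability, $\err\ge\varepsilon$ simultaneously for all allowed couplings
and all threshold laws with $\Gamma(\theta)\le I'$. This remains true if
each neuron $i$ uses its own law $\theta_i$ with $\Gamma(\theta_i)\le I'$.
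\end{theorem}

Thus $I_c=\lim\Gamma(\theta)$ is the information capacity of the law
$\theta$, whenever this limit exists. Clearly $\Gamma\le1/2$. Equality
holds for all activities and all shares if $\theta=\sqrt S$, a law that
contains no parameter of the patterns. For this law we also determine which
cues are completed in the first time step.

\begin{theorem}\label{cue}
Let $\theta=\sqrt S$, fix $\delta>0$ and $\kappa$ with
$2I_\alpha<\kappa^2<1$, and take the couplings (\ref{hebb}). Let the pair
$(\sigma_0,\xi^\mu)$ be independent of the architecture and of the other
patterns, and let $q_0=q(\sigma_0)$ satisfy
$\delta\le q_0/a_\mu\le1/\delta$. Put
\[
 m_0=\frac1{Na_\mu}\sum_i\xi_i^\mu\sigma_{i,0},\qquad
 R=m_0\sqrt{S(a_\mu)/S(q_0)} .
\]
If $R\ge\kappa+\delta$, then with high probability $\sigma_t$ lies in the
ball (\ref{ball}) for all $t\ge1$. If $|R|\le\kappa-\delta$, then with high
probability $q(\sigma_1)\le a_\mu/\ell^3$.
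\end{theorem}

The quantity $R$ has a simple meaning. Write $a=a_\mu$ and $L=\ln(1/a)$,
and let $n_0=(Na)^{-1}\sum_i(\xi^\mu_i\sigma_{i,0})^2$ be the
activity-overlap. A probability $x=O(a)$ contributes $xL+O(a)$ to an
entropy. Hence, on the event (\ref{act}),
\[
 I(\sigma_0;\xi^\mu)=aL+q_0L-(a+q_0-an_0)L+O(a)=an_0L+O(a).
\]
A cue without reversed signs has $n_0=m_0$, and then
\begin{equation}
 R=\frac{I(\sigma_0;\xi^\mu)}{\sqrt{S(q_0)S(a)}}+o(1).
\end{equation}
Such a cue is completed when its normalized mutual information with the
pattern exceeds $\kappa$. The criterion is the same in every class, and
$\kappa$ can be taken as close to $\sqrt{2I_\alpha}$ as one wishes.

\section*{4. Self-control dynamics}

In this section we prove Theorems \ref{recall} and \ref{cue}. Multiplying
$\theta$ and $J$ by the same factor does not change $T$, so we may assume
$\min_kg_k=1$. Then $\sum_k\rho_kg_k\to1/(2I_c)$, and the $g_k$ are
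bounded. It follows that
\begin{equation}
 \omega_\nu\asymp\frac1C\sqrt{\frac{\ell}{a_\nu}},\qquad
 C\sum_\nu\omega_\nu^2a_\nu^2\to
 V\equiv\frac{I_\alpha}{2\kappa^2I_c}<\frac12 . \label{V}
\end{equation}
Fix a pattern $\xi=\xi^\mu$ and write $a=a_\mu$, $L=\ln(1/a)$ and
$\theta_*=\theta(a)$. Then $\theta_*^2\ge aL$ and
$\theta_*^2\asymp a\ell$. We condition on $\xi$, which we may assume to
satisfy (\ref{act}). The cross-talk matrix is
\[
 W_{ij}=C_{ij}\sum_{\nu\ne\mu}\omega_\nu\xi_i^\nu\xi_j^\nu .
\]

\subsection*{4.1 The first time step}

\begin{lemma}\label{step}
Let $\sigma$ be a fixed state with activity $q\asymp a$ and overlap
$m=(Na)^{-1}\sum_j\xi_j\sigma_j$. For each $i$,
\begin{equation}
 h_i(\sigma)=\xi_i\frac{\theta_*}{\kappa}(m+r_i)+(W\sigma)_i ,
 \label{field}
\end{equation}
where $|r_i|\le2/\ell$ except with negligible probability. For each fixed
$b>0$,
\begin{equation}
 \Pr\big(|(W\sigma)_i|>b\sqrt{qL}\big)\le a^{\,b^2/(2V)-o(1)} .
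 \label{noise}
\end{equation}
The estimates are uniform in $i$, and in $\sigma$ for $q/a$ in a compact
subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
Equation (\ref{field}) holds with
$r_i=(Ca)^{-1}\sum_jC_{ij}\xi_j\sigma_j-m$. The sum has independent terms
bounded by one, mean $Cam+O(1)$ and variance $O(Ca)$. Bernstein's
inequality gives the bound on $r_i$.

Let $n=\sum_jC_{ij}\sigma_j^2$. Except with negligible probability,
$n\le(1+1/\ell)Cq$. Given such an architecture,
\[
 \big\langle e^{\lambda(W\sigma)_i}\big\rangle=\prod_{\nu\ne\mu}
 \Big\{1-a_\nu+a_\nu\big[1+a_\nu(\cosh\lambda\omega_\nu-1)\big]^n\Big\}.
\]
Take $\lambda=(b/V)\sqrt{L/q}$. By (\ref{V}) we have
$\lambda\omega_\nu=O(\ell/M)$ and
$na_\nu\lambda^2\omega_\nu^2=O(\ell^2/C)$, and both tend to zero. The
logarithm of the product is therefore at most
\[
 (1+o(1))\frac{n\lambda^2}2\sum_\nu a_\nu^2\omega_\nu^2
 \le(1+o(1))\frac{qV\lambda^2}2=(1+o(1))\frac{b^2L}{2V}.
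\]
Since $\lambda b\sqrt{qL}=b^2L/V$, Markov's inequality and symmetry give
(\ref{noise}).
\end{proof}

Choose $0<\gamma<1/2$ so small that $(1-2\gamma)^2>2V$ and
$1/\kappa>1+3\gamma$. We say that neuron $i$ \emph{has a margin} if
\[
 |h_i(\xi)|\le(1-2\gamma)\theta_*\ \text{ when }\xi_i=0,\qquad
 \xi_ih_i(\xi)\ge(1+2\gamma)\theta_*\ \text{ when }\xi_i\ne0 .
\]
Apply Lemma \ref{step} to $\sigma=\xi$, for which $m=q/a=1+o(1)$. An
inactive neuron lacks a margin with probability at most $a^{1+c}$. An
active neuron with $|r_i|\le2/\ell$ lacks one only if
$|(W\xi)_i|>\gamma\theta_*$, so it does so with probability at most $a^c$.
There are at most $2aN$ active neurons. Hence
\begin{equation}
 \big\langle\#\{\text{neurons without a margin}\}\big\rangle\le Na^{1+c}.
 \label{margin}
\end{equation}
By (\ref{slow}) and (\ref{act}), $\theta(q(\xi))=(1+o(1))\theta_*$. So a
neuron with a margin is correct in $T\xi$, and (\ref{margin}) gives
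$\langle\err\rangle\to0$. The patterns are stored.

\subsection*{4.2 All later time steps}

After the first step the state depends on the couplings, and Lemma
\ref{step} no longer applies. As Newman (1988) and Koml\'os and Paturi
(1988) did for the Hopfield model, we treat all states near the pattern at
once by a union bound. Put
\[
 s=\lfloor aN/\ell^3\rfloor,\qquad \Delta=Ca/\ell^3 .
\]
Then $s\to\infty$ and $\Delta\ge\ell$. The number of sets of at most $s$
neurons is at most $(eN/s)^s\le e^{2s\ell}$.

Call neuron $i$ \emph{regular} if every $j$ with $C_{ij}=1$ satisfies
\begin{equation}
 \sum_{\nu\ne\mu}\omega_\nu^2(\xi_i^\nu\xi_j^\nu)^2\le\frac1C,
 \qquad
 \sum_{i'}C_{i'j}(\xi_{i'}^\nu)^2\le3Ca_\nu\ \text{ for all }\nu\ne\mu .
 \label{reg}
\end{equation}
By (\ref{V}), the first condition holds if in each class at most
$2p_ka_k^2$ patterns $\nu\ne\mu$ are active at both $i$ and $j$. This
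number is binomial with mean at most $p_ka_k^2$, and
$p_ka_k^2\ge cM/\ell$. Given $C_{ij}=1$, the second sum in (\ref{reg}) is
at most one plus a binomial variable of mean at most $Ca_\nu$. Chernoff's
bound, summed over $\nu$ and over $j$ with weight $C/N$, shows that a
neuron is irregular with negligible probability. Since $a^c\ell^3\to0$,
Eq.~(\ref{margin}) and Markov's inequality give, with high probability:
\begin{itemize}
\item[(i)] at most $s/4$ neurons are irregular or lack a margin.
\end{itemize}

For sets $U,Y$ of at most $s$ neurons, $\sum_{i\in U,j\in Y}C_{ij}$ is
binomial with mean at most $s\Delta$. It exceeds $8s\Delta$ with
probability at most $(e/8)^{8s\Delta}\le e^{-8s\ell}$. There are at most
$e^{4s\ell}$ such pairs of sets. So, with high probability:
\begin{itemize}
\item[(ii)] $\sum_{i\in U,j\in Y}C_{ij}\le8s\Delta$ whenever $|U|,|Y|\le s$.
\end{itemize}

Let $\mathcal F$ be the family of pairs $u\in\{0,\pm1\}^N$,
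$v\in\{0,\pm1,\pm2\}^N$ with the following properties. Their supports $U$
and $Y$ have at most $s$ elements, and every $i\in U$ is regular and has at
most $32\Delta$ inputs from $Y$. Then
$|\mathcal F|\le8^se^{4s\ell}\le e^{5s\ell}$. We claim that, with high
probability:
\begin{itemize}
\item[(iii)] $u\cdot Wv<\gamma\theta_*s/2$ for all $(u,v)\in\mathcal F$.
\end{itemize}

To see this, write $\xi_i^\nu=|\xi_i^\nu|\epsilon_i^\nu$ with independent
unbiased signs $\epsilon_i^\nu$. Condition on the architecture and on the
moduli $|\xi_i^\nu|$. This determines $\mathcal F$. For
$(u,v)\in\mathcal F$ we have $u\cdot Wv=\epsilon\cdot Q\epsilon$, where $Q$
has zero diagonal and is block diagonal with blocks
\[
 Q^\nu_{ij}=\omega_\nu C_{ij}u_iv_j|\xi_i^\nu\xi_j^\nu|,\qquad\nu\ne\mu .
\]
For a matrix with zero diagonal, the Hanson--Wright inequality (Rudelson
and Vershynin, 2013) states that
\begin{equation}
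 \Pr(|\epsilon\cdot Q\epsilon|\ge x)\le
 2\exp\Big[-c\min\Big(\frac{x^2}{\sum Q_{ij}^2},\frac x{\|Q\|}\Big)\Big],
 \label{HW}
\end{equation}
where the sum runs over all entries, $\|Q\|$ is the operator norm and $c$
is an absolute constant. The first condition in (\ref{reg}) bounds the sum
of the squared entries by $4\cdot32s\Delta/C=128sa/\ell^3$. The block
$Q^\nu$ has entries of modulus at most $2\omega_\nu$. At most $32\Delta$ of
them are non-zero in any row. By the second condition in (\ref{reg}), at
most $3Ca_\nu$ are non-zero in any column. The norm of a matrix is at most
the geometric mean of its largest absolute row sum and its largest absolute
column sum, so
\[
 \|Q\|\le\max_\nu2\omega_\nu\sqrt{96\Delta Ca_\nu}=O(\sqrt a/\ell).
\]
For $x=\gamma\theta_*s/2\asymp s\sqrt{a\ell}$, the right-hand side of
(\ref{HW}) is at most $2\exp(-cs\ell^{3/2})$. Multiplied by $e^{5s\ell}$
this tends to zero, which proves (iii).

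Now assume (i)--(iii), and suppose that $d(\sigma,\xi)\le s$ but
$d(T\sigma,\xi)>s$. Let $v=\sigma-\xi$, with support $Y$. Choose $s$
neurons that are wrong in $T\sigma$. By (ii), at most $s/4$ of them have
more than $32\Delta$ inputs from $Y$. Discard these, and also those
described in (i). This leaves a set $U$ with $|U|\ge s/2$. For $i\in U$,
\[
 |h_i(\sigma)-h_i(\xi)-(Wv)_i|\le64\Delta\,\omega_\mu=o(\theta_*).
\]
Moreover $\theta(q(\sigma))=(1+o(1))\theta_*$ by (\ref{slow}). Neuron $i$
has a margin and is nevertheless wrong, so $|(Wv)_i|\ge\gamma\theta_*$. Put
$u_i=\sign(Wv)_i$ on $U$ and $u_i=0$ elsewhere. Then $(u,v)\in\mathcal F$
and $u\cdot Wv\ge\gamma\theta_*s/2$, which contradicts (iii). Hence $T$
maps the ball (\ref{ball}) into itself.

It remains to evaluate the information content. By (\ref{act}), the entropy
of $\xi_i^\mu$ at a random site is $(1+o(1))S(a_\mu)$ for all $\mu$. This
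is an upper bound for $I(\sigma;\xi^\mu)$. For $\sigma$ in the ball, Fano's
inequality bounds the conditional entropy of $\xi_i^\mu$ given $\sigma_i$
by $S(a_\mu/\ell^3)=o(S(a_\mu))$. So there
$I(\sigma;\xi^\mu)=(1+o(1))S(a_\mu)$. The patterns of a class are
exchangeable, and so by Markov's inequality the fraction of them whose ball
is not invariant tends to zero in probability. Summing over $\mu$ and using
(\ref{load}) completes the proof of Theorem \ref{recall}. \qed

\subsection*{4.3 Recall from a cue}

For $\theta=\sqrt S$ we have $g_k=1$ and $I_c=1/2$. Condition on $\sigma_0$
as well as on $\xi$. The first threshold is
$\theta(q_0)=(1+o(1))\sqrt{q_0L}$. By (\ref{field}), except with negligible
probability,
\[
 h_i(\sigma_0)=\xi_i\,\theta(q_0)\,[R/\kappa+o(1)]+(W\sigma_0)_i .
\]
Since $2V<1$, Eq.~(\ref{noise}) shows that a neuron with $\xi_i=0$ becomes
active with probability at most $a^{1+c}$.

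If $R\ge\kappa+\delta$, a neuron with $\xi_i\ne0$ takes the value $\xi_i$
unless $|(W\sigma_0)_i|>\delta\sqrt{q_0L}/2$. This exception has
probability at most $a^c$. Thus
$\langle d(\sigma_1,\xi)\rangle\le Na^{1+c}$. With high probability
$\sigma_1$ lies in the ball, and by Section 4.2 the state stays there.

If $|R|\le\kappa-\delta$, a neuron with $\xi_i\ne0$ is silent unless the
same exception occurs. Thus $\langle q(\sigma_1)\rangle\le a^{1+c}$, and
Markov's inequality completes the proof of Theorem \ref{cue}. \qed

\section*{5. Arbitrary couplings}

We turn to Theorem \ref{converse}. The argument concerns one neuron at a
time. The patterns in which the neuron is active force its vector of
couplings to be long. The patterns in which it is silent force this vector
to be short. Since the couplings are arbitrary, a few large ones may
dominate the field, and the noise cannot be assumed Gaussian. We first show
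that this freedom does not help.

\subsection*{5.1 A lower bound on the noise}

\begin{lemma}\label{tail}
Fix $0<\gamma<1$. For all sufficiently small $a$, with $L=\ln(1/a)$, the
following holds in every dimension. Let $x$ have independent components
distributed as in (\ref{pat}) with activity $a$. Let $\tau>0$, and let $w$
satisfy
\[
 \max_j|w_j|\le\tau,\qquad\tau^2\le2(1-\gamma)aL\,|w|^2,
\]
where $|w|$ is the Euclidean norm. Then
$\Pr(w\cdot x>\tau)\ge a^{1-\gamma/2}$.
\end{lemma}

\begin{proof}
We may take $\tau=1$. By symmetry and independence, $\Pr(w\cdot x>1)$ is at
least half the corresponding probability for the sum over any subset of the
components. Put $r=\lceil\sqrt L\rceil$ and $n=\lceil1/(aL^2)\rceil$. Call
a component large if $|w_j|>1/r$.

Suppose that there are at least $n$ large components, and keep $n$ of them.
Their sum exceeds $1$ if exactly $r$ of these $x_j$ are non-zero and each
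has the sign of $w_j$. This has probability
\[
 \binom nr\Big(\frac a2\Big)^r(1-a)^{n-r}\ge\frac12(2rL^2)^{-r}=a^{o(1)},
\]
which is more than enough.

Otherwise the large components contribute at most $1/L^2$ to the variance
$a|w|^2$. Every single component contributes at most $a\le1/L^2$. So we can
keep a set of components, none of them large, whose sum $X=\sum w_jx_j$ has
variance
\[
 v=\frac{1}{2(1-\gamma)L}+O(L^{-2}).
\]
Let $\Lambda(\lambda)=\ln\langle e^{\lambda X}\rangle
=\sum\ln[1+a(\cosh\lambda w_j-1)]$. For $0\le\lambda\le4L$ we have
$a\cosh\lambda w_j\le ae^{4L/r}=o(1)$, and therefore
\[
 \Lambda(\lambda)\ge(1-o(1))v\lambda^2/2,\qquad
 \Lambda'(\lambda)\ge(1-o(1))v\lambda .
\]
From $\cosh y\le1+|\sinh y|$ and $|w_j|\le1/r$ we also get
$\Lambda''\le v+\Lambda'/r$.

Put $\beta=\gamma/10$. Since $\Lambda'(0)=0$ and $\Lambda'(4L)\ge2-o(1)$,
there is a $\lambda\in(0,4L)$ with $\Lambda'(\lambda)=1+\beta$. Under the
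distribution tilted by $e^{\lambda X-\Lambda(\lambda)}$, the variable $X$
has mean $1+\beta$ and variance $\Lambda''(\lambda)=o(1)$. It therefore
lies in $(1,1+2\beta)$ with tilted probability at least $1/2$. Undoing the
tilt gives
\[
 \Pr(X>1)\ge\tfrac12e^{\Lambda(\lambda)-(1+2\beta)\lambda}
 \ge\tfrac12\exp\Big[-(1+o(1))\frac{(1+2\beta)^2}{2v}\Big]
 =a^{(1+2\beta)^2(1-\gamma)+o(1)} .
\]
The $o(1)$ terms are uniform in $w$, and
$(1+2\beta)^2(1-\gamma)<1-\gamma/2$.
\end{proof}

\subsection*{5.2 Typical neurons}

Fix $0<\gamma<1/3$ and put $\eta=\min(\gamma,1/B)/3$. Consider a neuron $i$
with $D$ inputs. Let $x^\mu\in\{0,\pm1\}^D$ be the restriction of $\xi^\mu$
to these inputs. Let $A_k$ be the set of patterns of class $k$ with
$\xi_i^\mu\ne0$. We call the neuron \emph{typical} if it has the following
three properties, none of which involves $J$ or $\theta$.

\begin{itemize}
\item[(a)] We have $C/2\le D\le(1+\gamma)C$. For each $k$,
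$(1-\gamma)p_ka_k\le|A_k|\le2p_ka_k$, and each input is active in at most
$(1+\gamma)p_ka_k^2$ patterns of $A_k$.
\item[(b)] For all subsets $A_k'\subset A_k$, the vectors
$y_k=(a_k\sqrt{p_k})^{-1}\sum_{\mu\in A_k'}\xi_i^\mu x^\mu$ satisfy
\[
 \sum_k(w\cdot y_k)^2\le(1+\gamma)^4C|w|^2\quad
 \text{for all }w\in\mathbb R^D .
\]
\item[(c)] For each $k$, every open half-space that has probability at
least $a_k^{1-\eta}$ under the distribution of class $k$ contains $x^\mu$
for at least $p_ka_k$ patterns $\mu$ of this class with $\xi_i^\mu=0$.
\end{itemize}

Property (c) is of the kind used to show that a random polytope contains a
large convex body (Gu\'edon et al., 2019, and references therein).

\begin{lemma}\label{typical}
A given neuron is typical with high probability.
\end{lemma}

\begin{proof}
All counts in (a) are binomial with mean at least $cM/\ell$. By Chernoff's
bound and a union bound over the inputs, (a) fails with negligible
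probability.

For (b), condition on the architecture, on the $\xi_i^\mu$ and on the
moduli $|x_j^\mu|$, and assume (a). Fix the subsets $A'_k$ and a unit
vector $z\in\mathbb R^K$. The components $Z_j$ of $Z=\sum_kz_ky_k$ are
independent. Each is a weighted sum of independent signs, with variance at
most $1+\gamma$. Its even moments are at most those of a Gaussian of that
variance, so
\[
 \big\langle e^{\lambda Z_j^2/[2(1+\gamma)]}\big\rangle
 \le(1-\lambda)^{-1/2},\qquad0<\lambda<1 .
\]
With $\lambda=\gamma/(1+\gamma)$, Markov's inequality gives
\[
 \Pr\big(|Z|^2>(1+\gamma)^2D\big)\le e^{-D[\gamma-\ln(1+\gamma)]/2}.
\]
There are $2^{\sum_k|A_k|}=e^{O(C/\ell)}$ choices of the subsets. There is
also a finite set of unit vectors $z$, depending only on $K$ and $\gamma$,
on which every matrix with $K$ columns attains its squared norm up to a
factor $1+\gamma$. By a union bound, with high probability the matrix with
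columns $y_k$ has squared norm at most $(1+\gamma)^3D$ for all choices of
the subsets. Applied to the transposed matrix, this gives (b).

For (c) we use the relative deviation inequality of Vapnik and
Chervonenkis, in the form given by Anthony and Shawe-Taylor (1993). Let
$P_n$ be the empirical distribution of $n$ independent samples from $P$.
If $H$ ranges over a family of sets of VC dimension $d_0\le2n$, then
\[
 \Pr\Big(\exists H:\ P(H)-P_n(H)>\zeta\sqrt{P(H)}\Big)
 \le4\,(2en/d_0)^{d_0}e^{-n\zeta^2/4}.
\]
For half-spaces $d_0=D+1$. Condition on the architecture and on the
$\xi_i^\mu$, with $D$ and $|A_k|$ as in (a). The patterns of class $k$
outside $A_k$ provide $n\ge p_k/2$ independent samples. Take
$\zeta^2=a_k^{1-\eta}/4$. Then $n\zeta^2\asymp Ca_k^{-\eta}/\ell$, while
$d_0\ln(2en/d_0)=O(C\ell)$, so the bound tends to zero. Outside the
exceptional event, $P(H)\ge a_k^{1-\eta}$ implies $P_n(H)\ge P(H)/2$. Then
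$H$ contains at least $p_ka_k^{1-\eta}/4\ge p_ka_k$ samples.
\end{proof}

\subsection*{5.3 The upper bound on the load}

Choose $\gamma$ so small that
\begin{equation}
 \frac{(1+\gamma)^8}{(1-3\gamma)^2(1-\gamma)}\,I'<I_\alpha .
 \label{choice}
\end{equation}
With high probability (\ref{act}) holds and, by Lemma \ref{typical} and
Markov's inequality, at least $N/2$ neurons are typical. The rest of the
argument is deterministic.

Take a typical neuron with arbitrary couplings $w\in\mathbb R^D$ and any
law with $\Gamma(\theta)\le I'$. Write $\theta_k=\theta(a_k)$. By
(\ref{slow}) and (\ref{act}), the threshold applied to a pattern of class
$k$ lies between $\theta_k/(1+\gamma)$ and $(1+\gamma)\theta_k$. Suppose
that, for every $k$, the neuron is wrong in $T\xi^\mu$ for at most
$\gamma p_ka_k$ patterns of class $k$. Let $w'$ be obtained from $w$ by
setting to zero its $n_*=\lceil a_1^{-1/2}\rceil$ entries of largest
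modulus.

\emph{Patterns in which the neuron is active.} By (a), at most
$n_*(1+\gamma)p_ka_k^2\le\gamma p_ka_k$ patterns of $A_k$ are active at one
of the $n_*$ removed inputs. Discard these patterns, and those on which the
neuron is wrong. The remaining set $A_k'$ has at least $(1-3\gamma)p_ka_k$
elements, and each satisfies $\xi_i^\mu\,w'\cdot x^\mu>\theta_k/(1+\gamma)$.
Hence $w'\cdot y_k\ge(1-3\gamma)\sqrt{p_k}\,\theta_k/(1+\gamma)$, and (b)
gives
\begin{equation}
 |w'|^2\ge\frac{(1-3\gamma)^2}{(1+\gamma)^6}\,
 \frac1C\sum_kp_k\theta_k^2 . \label{long}
\end{equation}

\emph{Patterns in which the neuron is silent.} Fix $k$, put
$\tau=(1+\gamma)\theta_k$, and let $x$ be a fresh input vector of activity
$a_k$. Every pattern of class $k$ with $\xi_i^\mu=0$ and
$w\cdot x^\mu>\tau$ produces an error. So (c) implies
\begin{equation}
 \Pr(w\cdot x>\tau)<a_k^{1-\eta}. \label{rare}
\end{equation}
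If some $|w_j'|$ exceeded $\tau$, so would the moduli of all $n_*$ removed
entries. Consider the event that exactly one of these inputs is active,
that it has the sign of its coupling, and that the other inputs give a
non-negative sum. This event would give
\[
 \Pr(w\cdot x>\tau)\ge\tfrac14n_*a_k(1-a_k)^{n_*}
 \ge\tfrac18a_k^{1-1/(2B)},
\]
contrary to (\ref{rare}). Thus $\max_j|w_j'|\le\tau$. If in addition
$\tau^2\le2(1-\gamma)a_kL_k|w'|^2$, Lemma \ref{tail} and symmetry would
give $\Pr(w\cdot x>\tau)\ge\frac12a_k^{1-\gamma/2}$, again contrary to
(\ref{rare}). Therefore
\begin{equation}
 |w'|^2<\frac{(1+\gamma)^2}{1-\gamma}\,\frac{\theta_k^2}{2a_kL_k}
 \qquad\text{for every }k. \label{short}
\end{equation}

Uniformly in the law, we have
$C^{-1}\sum_kp_k\theta_k^2=(1+o(1))I_\alpha\sum_k\rho_kg_k$ and
$\theta_k^2/(a_kL_k)=(1+o(1))g_k$. Equations (\ref{long}) and
(\ref{short}) then yield
\[
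 I_\alpha\le(1+o(1))\frac{(1+\gamma)^8}{(1-3\gamma)^2(1-\gamma)}\,
 \Gamma(\theta),
\]
which contradicts (\ref{choice}). So every typical neuron is wrong on more
than $\gamma p_ka_k$ patterns of some class $k$. It thereby contributes
more than $\gamma/N$ to (\ref{err}), and $\err\ge\gamma/2$. We have not
used that different neurons share the same law. This proves Theorem
\ref{converse}. \qed

\section*{6. Comparison of threshold laws}

By Theorems \ref{recall} and \ref{converse}, threshold laws can be compared
simply by evaluating (\ref{gamma}). For $K=1$ every law has $\Gamma=1/2$.
The gain in capacity that Boll\'e et al.\ (2000) report at a single finite
activity is therefore absent at leading order in the limit of sparse
coding. For $K\ge2$ the laws differ.

\emph{Fixed threshold.} Here $g_k\propto1/S_k$, so
\begin{equation}
 \Gamma=\Big(2\sum_k\rho_k\frac{S_1}{S_k}\Big)^{-1}.
\end{equation}
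By (\ref{load}), the critical load corresponds to $\sum_kp_k=C/(2S_1)$.
Every pattern, however sparse, costs as much as one of the densest class.
If $a_K/a_1\to0$ the capacity is zero, even when each neuron has its own
fixed threshold.

\emph{Linear threshold.} Let $\theta(q)=b_0+b_1q$ with $b_0,b_1\ge0$. For
two different activities, the line through the points $(a_k,\sqrt{S_k})$
has non-negative coefficients and gives $\Gamma=1/2$. Now take three
activities with $a_2/a_1\to0$ and $a_3/a_2\to0$. If $b_0\ge b_1a_2$, then
$g_2/g_3\le4S_3/S_2=O(a_3/a_2)$. Otherwise
$g_2/g_1\le4(a_2/a_1)^2S_1/S_2\le4a_2/a_1$. Since
$\Gamma\le g_2/(2\rho_kg_k)$ for each $k$, we get $\Gamma\to0$ uniformly in
$b_0$ and $b_1$. The capacity is zero even when both coefficients are
learned separately by each neuron.

\emph{Square-root threshold.} The original self-control has
$\theta(q)\propto\sqrt q$. Whatever the prefactor,
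\begin{equation}
 \Gamma=(1+o(1))\Big(2\sum_k\rho_k\frac{L_K}{L_k}\Big)^{-1}.
\end{equation}
The capacity is at least $1/(2B)$, so it never vanishes. It equals $1/2$
precisely when $L_K/L_1\to1$, for example when the activities differ by
constant factors.

\emph{Entropy threshold.} Since all shares are positive, $\Gamma\to1/2$ if
and only if $\max_kg_k/\min_kg_k\to1$. In other words, $\theta^2$ must be
asymptotically proportional to $S$ at the stored activities. The law
$\theta=\sqrt S$ meets this condition for all mixtures at once.

Table 1 gives some examples.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
activities & fixed & best linear & $\sqrt q$ & $\sqrt{S(q)}$\\
\hline
$a$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
$a,\ a/10$ & $1/11$ & $1/2$ & $1/2$ & $1/2$\\
$a,\ a^2$ & $0$ & $1/2$ & $1/3$ & $1/2$\\
$a,\ a^2,\ a^3$ & $0$ & $0$ & $3/11$ & $1/2$\\
\hline
\end{tabular}
\caption{The capacity $I_c$ in nats per synapse, optimized over all
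couplings, for $a\to0$ and equal shares $\rho_k=1/K$.}
\end{table}

\section*{7. Concluding remarks}

Under the conditions (\ref{sparse}) and (\ref{load}) we have determined how
the information capacity of a ternary network depends on its threshold law.
When the activities of the patterns are widely separated, self-control is
necessary for storing any finite amount of information per synapse. The
full $1/2$ nat requires the squared threshold to follow the entropy of the
state. With that threshold a weighted Hebb rule is optimal, for diluted and
for fully connected networks, and during recall the threshold needs to know
nothing but the current activity.

The results have some limits. They are asymptotic, and we have not
estimated the corrections at finite activity. Theorem \ref{converse} tests
the first step from the pattern itself. It rules out trajectories that
start at the patterns and stay close to them, but it says nothing about
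attractors that can be reached only after a large excursion. Likewise, the
second part of Theorem \ref{cue} concerns the first step only. Finally,
both proofs use the symmetry between the states $+1$ and $-1$. For binary
$\{0,1\}$ neurons a linear term in the threshold can be imitated by
uniformly inhibitory couplings, so we expect a different formula there.
Finding it is an open problem.

\section*{References}

\begin{description}

\item Abramovich F., Benjamini Y., Donoho D.L. and Johnstone I.M. (2006).
Adapting to unknown sparsity by controlling the false discovery rate.
{\it Annals of Statistics}, {\bf 34}, 584--653. (The replacement of $a$ by
$q_t$ in Section 1 has a statistical counterpart in this work, where the
unknown sparsity in a threshold is replaced by the observed one.)

\item Amari S. (1989). Characteristics of sparsely encoded associative
memory. {\it Neural Networks}, {\bf 2}, 451--457.

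\item Anthony M. and Shawe-Taylor J. (1993). A result of Vapnik with
applications. {\it Discrete Applied Mathematics}, {\bf 47}, 207--217.

\item Boll\'e D. and Dominguez D.R.C. (2000). Mutual information and
self-control of a fully-connected low-activity neural network.
{\it Physica A}, {\bf 286}, 401.

\item Boll\'e D., Dominguez D.R.C. and Amari S. (2000). Mutual information
of sparsely coded associative memory with self-control and ternary neurons.
{\it Neural Networks}, {\bf 13}, 455; arXiv:cond-mat/9806078.

\item Boll\'e D. and Heylen R. (2007). Adaptive thresholds for neural
networks with synaptic noise. arXiv:0708.0328.

\item Boll\'e D. and Massolo G. (2000). Thresholds in layered neural
networks with variable activity. {\it Journal of Physics A}, {\bf 33},
2597.

\item Chechik G., Meilijson I. and Ruppin E. (2001). Effective neuronal
learning with ineffective Hebbian learning rules.
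{\it Neural Computation}, {\bf 13}, 817--840.

\item Dominguez D.R.C. and Boll\'e D. (1998). Self-control in sparsely
coded networks. {\it Physical Review Letters}, {\bf 80}, 2961--2964.

\item Dubreuil A.M., Amit Y. and Brunel N. (2014). Memory capacity of
networks with stochastic binary synapses.
{\it PLoS Computational Biology}, {\bf 10}, e1003727.

\item Gardner E. (1988). The space of interactions in neural network
models. {\it Journal of Physics A}, {\bf 21}, 257--270.

\item Golomb D., Rubin N. and Sompolinsky H. (1990). Willshaw model:
associative memory with sparse coding and low firing rates.
{\it Physical Review A}, {\bf 41}, 1843--1854.

\item Gripon V., Heusel J., L\"owe M. and Vermet F. (2016). A comparative
study of sparse associative memories.
{\it Journal of Statistical Physics}, {\bf 164}, 105--129.

\item Gro\ss kinsky S. (1999). Dynamical properties of a randomly diluted
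neural network with variable activity. arXiv:cond-mat/9903114.

\item Gu\'edon O., Krahmer F., K\"ummerle C., Mendelson S. and Rauhut H.
(2019). On the geometry of polytopes generated by heavy-tailed random
vectors. arXiv:1907.07258.

\item Koml\'os J. and Paturi R. (1988). Convergence results in an
associative memory model. {\it Neural Networks}, {\bf 1}, 239--250.

\item L\"owe M. and Vermet F. (2026). On associative neural networks for
sparse patterns with large capacities. arXiv:2603.26217.

\item M\'ezard M., Nadal J.-P. and Toulouse G. (1986). Solvable models of
working memories. {\it Journal de Physique}, {\bf 47}, 1457--1462.

\item Nadal J.-P. and Toulouse G. (1990). Information storage in sparsely
coded memory nets. {\it Network}, {\bf 1}, 61--74.

\item Newman C.M. (1988). Memory capacity in neural network models:
rigorous lower bounds. {\it Neural Networks}, {\bf 1}, 223--238.

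\item Rudelson M. and Vershynin R. (2013). Hanson--Wright inequality and
sub-gaussian concentration.
{\it Electronic Communications in Probability}, {\bf 18}, no.~82.

\item Shcherbina M. and Tirozzi B. (2003). Rigorous solution of the Gardner
problem. {\it Communications in Mathematical Physics}, {\bf 234}, 383--422.

\item Tsodyks M.V. and Feigel'man M.V. (1988). The enhanced storage
capacity in neural networks with low activity level.
{\it Europhysics Letters}, {\bf 6}, 101--105.

\end{description}

\end{document}
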